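\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathrm F}}

\title{EnFW in Two Inequalities:\\ A Short Convergence Proof for Kernelized Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large graph matching problems can be relaxed and then handled by the entropy-regularized Frank-Wolfe (EnFW) algorithm of Zhang, Xiang, Wu, Xue, and Nehorai. Their main theorem bounds the smallest stationarity gap along the iterates by $O(1/\sqrt{T+1})$. We obtain this theorem, with its exact constant, by multiplying two elementary inequalities. The proof uses no auxiliary stepsize, tunes no parameter, and does not divide the run into regimes. It also gives a stronger conclusion: the same constant controls the sum of all the squared gaps. The theorem needs one correction of indices, since its minimum must include the initial point. A four-node example shows that the printed version fails without this correction, and a second example shows that the constant is sharp.
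\end{abstract}

\section{Introduction}
Graph matching asks for a correspondence between the nodes of two graphs that respects their edges and attributes. In the KerGM framework of Zhang et al.~\cite{kergm}, it is relaxed to a sequence of entropy-regularized quadratic programs, which need not be convex. Each is handled by the entropy-regularized Frank-Wolfe (EnFW) algorithm. The main theorem \cite[Theorem 1]{kergm} states that the objective values decrease to a limit, and gives an explicit $O(1/\sqrt{T+1})$ bound on the smallest gap.

In this paper, we reduce that theorem to two inequalities. Let $G_t$ and $s_t$ be the gap and the stepsize at iteration $t$, let $\Delta_0$ be the initial suboptimality, and let $M$ be the larger of $\Delta_0$ and the curvature bound $L/n$. Then
\[
\sum_t s_tG_t\le 2\Delta_0\quad\text{and}\quad G_t\le 2Ms_t,
\qquad\text{hence}\qquad \sum_t G_t^2\le 4M\Delta_0 .
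\]
The first inequality is the usual descent estimate. The second is read off from the stepsize rule when $s_t<1$, and from the first inequality when $s_t=1$. This reuse of the first inequality disposes of the cap $s_t\le1$, which is what lengthens the earlier arguments.

\medskip\noindent\textbf{Related Work:} The Frank-Wolfe method and its capped stepsize are classical \cite{fw,dr}. EnFW is an instance of the generalized method, which linearizes only the smooth part of the objective \cite{bredies,rfc}. The proof in \cite{kergm} is deferred to a supplement, which we have not consulted. We compare instead with the two standard routes to the nonconvex rate.

The first route is due to Lacoste-Julien \cite{lj}; see \cite{pedregosa} for a backtracking version and \cite[Chapter 13]{beck} for composite objectives. It bounds the decrease by a piecewise function of the gap, sums, and substitutes the smallest gap. It then inverts the function in two regimes and merges the resulting bounds. The second route telescopes with a constant stepsize \cite{reddi}, and its shortest presentation known to us is Pokutta's \cite[Theorem 4.7]{pokutta}. That proof concerns a different algorithm. To carry it over to EnFW, one shows that the actual step does at least as well on a quadratic model as any constant step, as in Jiang et al.~\cite[Theorem 2.7]{jiang}. One then tunes the constant step to the horizon while keeping it in $(0,1]$. Our proof has neither the inversion and merging of the first route nor the comparison and tuning of the second.

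The closest ideas control the gap by an a priori bound. Beck, Pauwels, and Sabach \cite{bps} do so for convex block problems. Hu \cite[Theorem 6]{hu} sums squared gaps for nonconvex problems, after putting a gradient bound into the stepsize so that the cap is never active. We leave the algorithm unchanged and need no gradient bound, which is why the constant of \cite{kergm} comes out exactly. The descent estimate itself is standard \cite{bps,beck}, as is the recursion for reciprocals that we use in the convex case. Our contribution is the way the proof is finished.

\medskip\noindent\textbf{Organization:} Section 2 recalls the optimization problem. Section 3 describes the algorithm and states the convergence results. Section 4 gives the two examples. All proofs are in the supplementary material at the end, where Part A is the entire proof of the main theorem. They rely on no cited result.

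\section{Background}
\subsection{The regularized graph matching problem}
For graphs with $n$ nodes and a weight $\lambda\ge0$, the problem is
\begin{equation}\label{problem}
\min\ F_\alpha(\X)=J_\alpha(\X)+\lambda H(\X)\quad\mathrm{s.t.}\ \X\in\D=\{\X\in\mathbb R_+^{n\times n}\mid \X\bm1=\X^T\bm1=\tfrac1n\bm1\},
\end{equation}
where $H(\X)=\sum_{i,j}\X_{ij}\log\X_{ij}$, with $0\log0=0$, and, for $\alpha\in[0,1]$,
\begin{equation}\label{Jalpha}
J_\alpha(\X)=-\tfrac1n\ip{\bm K^N}{\X}-\ip{\bm\Psi^{(1)}\X}{\X\bm\Psi^{(2)}}
+\tfrac{1-2\alpha}{2}\big(\Vert\bm\Psi^{(1)}\X\Vert_{\mathrm F}^2+\Vert\X\bm\Psi^{(2)}\Vert_{\mathrm F}^2\big).
\end{equation}
Here $\bm K^N$ holds the node affinities. The $n\times n$ arrays $\bm\Psi^{(1)}$ and $\bm\Psi^{(2)}$ hold the kernel feature vectors of the edges, and are zero at non-edges. They are multiplied by real matrices in the usual way, and $\ip{\cdot}{\cdot}$ sums the inner products of corresponding entries.

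Note that the form \eqref{Jalpha} matters only in Section 4. The convergence results hold for every quadratic $J_\alpha$ and every continuous convex $H$.

\subsection{The gap function}
Stationarity is measured by
\begin{equation}\label{gap}
g(\X)=\max_{\Y\in\D}\ \big\{\ip{\nabla J_\alpha(\X)}{\X-\Y}+\lambda H(\X)-\lambda H(\Y)\big\}.
\end{equation}
The choice $\Y=\X$ shows that $g(\X)\ge0$. As in \cite{kergm}, the zeros of $g$ are called first-order stationary points.

\section{Entropy-regularized Frank-Wolfe algorithm}
Algorithm \ref{algo} restates EnFW, run without a stopping test.\footnote{We use the defining expression for $Q_t$ in \cite{kergm}. A second expression given there, in terms of $\nabla J_\alpha(\Y_t-\X_t)$, agrees with it once the constant term of the gradient is dropped.} For $\lambda>0$, line 3 is an entropic transport problem, which is solved by Sinkhorn scaling \cite{cuturi}.

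\begin{algorithm}[h]
\caption{EnFW \cite{kergm} for problem \eqref{problem}}\label{algo}
\begin{algorithmic}[1]
\State Choose $\X_0\in\D$.
\For{$t=0,1,2,\dots$}
\State Let $\Y_t$ attain the maximum in \eqref{gap} at $\X=\X_t$.
\State Put $G_t=g(\X_t)$ and $Q_t=\frac12\mathrm{vec}(\Y_t-\X_t)^T\,\nabla^2J_\alpha\,\mathrm{vec}(\Y_t-\X_t)$.
\State Put $s_t=1$ if $Q_t\le0$, and $s_t=\min\{G_t/(2Q_t),1\}$ otherwise.
\State Put $\X_{t+1}=\X_t+s_t(\Y_t-\X_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

All that we use about the stepsize $s_t\in[0,1]$ is visible in line 5:
\begin{equation}\label{rule}
2s_tQ_t\le G_t,\quad\text{with equality if } s_t<1.
\end{equation}

\subsection{Convergence analysis}
Let $L$ be the largest absolute eigenvalue of $\nabla^2J_\alpha$, and write
\[
\Delta_t=F_\alpha(\X_t)-\min_{\D}F_\alpha,\qquad M=\max\{\Delta_0,L/n\}.
\]

\begin{theorem}\label{main}
The sequence $F_\alpha(\X_t)$ is nonincreasing and convergent, and $\sum_{t=0}^\infty g(\X_t)^2\le4M\Delta_0$. In particular, for every $T\ge0$,
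\begin{equation}\label{rate}
\min_{0\le t\le T}g(\X_t)\le\frac{2\max\{\Delta_0,\sqrt{L\Delta_0/n}\}}{\sqrt{T+1}}.
\end{equation}
\end{theorem}

The gap bound is what \cite{kergm} means by weak convergence to a stationary point. It is printed there with the range $1\le t\le T$, although the denominator counts $T+1$ iterates. Proposition \ref{index} below shows that this literal version is false, so \eqref{rate} is its corrected form. The next corollary records what holds on the printed range, along with two other consequences of summability.

\begin{corollary}\label{cor}
(i) For $T\ge1$, $\min_{1\le t\le T}g(\X_t)\le2\sqrt{M\Delta_0/T}$. This minimum is also $o(1/\sqrt T)$, so on each run the printed inequality holds for all large $T$.
(ii) We have $g(\X_t)\to0$, and every accumulation point of $\{\X_t\}$ is stationary.
(iii) Every minimizer of \eqref{problem} is stationary.
\end{corollary}

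The same two inequalities give the convex rate $4L/(n(T+1))$ of \cite[Theorem 2]{kergm}, with a slightly larger denominator.

\begin{theorem}\label{convex}
If $J_\alpha$ is convex, then $\Delta_T\le\frac{4L}{n(T+3)}$ for every $T\ge1$.
\end{theorem}

Note that $T\ge1$ is needed in either form, since a linear $J_\alpha$ has $L=0$ while $\Delta_0$ may be positive.

\section{Examples}
In this section, we test the statement of Theorem \ref{main} on two small matching problems.

\medskip\noindent\textbf{Settings:} Both graphs have four nodes. Their edge sets are $\{12,34\}$ and $\{13,24\}$, with adjacency matrices $\bm A$ and $\bm B$. All edges have the same unit feature vector, as happens with a Gaussian kernel and equal attributes. We abbreviate
\[
[a,b,c,d]=\tfrac14(a\bm I+b\bm{AB}+c\bm A+d\bm B).
\]

\noindent\textbf{The range of the minimum.} The index $t=0$ cannot be removed from \eqref{rate}.
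\begin{proposition}\label{index}
Let $\alpha=\frac12$, $\frac14\bm K^N=[0.6,0.9,0,0]$, and $\X_0=[0,0.2,0.4,0.4]$. For all sufficiently small $\lambda\ge0$, the gap $g(\X_1)$ exceeds the right side of \eqref{rate} at $T=1$.
\end{proposition}

\noindent\textbf{The constant.} No smaller number can replace the factor $2$ in \eqref{rate} for all $T\ge0$.
\begin{proposition}\label{sharp}
Let $\alpha=0$, $\bm K^N=\bm0$, and $\X_0=[1,0,0,0]$. At $T=0$, both sides of \eqref{rate} tend to $1$ as $\lambda\to0$.
\end{proposition}

\section{Conclusion}
We proved the convergence theorem for EnFW by bounding each gap by a fixed multiple of its own stepsize and inserting that bound into the descent estimate. The earlier Frank-Wolfe proofs were already elementary. This one removes their final stage, and it bounds the whole sum of squared gaps with no loss in the constant.

\appendix
\section*{Supplementary Material}

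\section{Proof of Theorem \ref{main}}
A matrix in $\D$ has entries in $[0,1/n]$ that sum to $1$. Hence $\Vert\Y_t-\X_t\Vert_{\mathrm F}^2\le\Vert\Y_t\Vert_{\mathrm F}^2+\Vert\X_t\Vert_{\mathrm F}^2\le2/n$, and so $Q_t\le L/n$.

Expand the quadratic $J_\alpha$ at $\X_t$, and use $H(\X_{t+1})\le(1-s_t)H(\X_t)+s_tH(\Y_t)$. Together with \eqref{rule}, this gives
\begin{equation}\label{descent}
\Delta_t-\Delta_{t+1}\ \ge\ s_tG_t-s_t^2Q_t\ \ge\ \tfrac12s_tG_t\ \ge\ 0.
\end{equation}
Thus the nonnegative sequence $\Delta_t$ decreases to a limit, and
\begin{equation}\label{first}
\sum_{t=0}^\infty s_tG_t\le2\Delta_0.
\end{equation}
If $s_t=1$, then $G_t$ is a term of this sum, so $G_t\le2\Delta_0$. Otherwise $G_t=2Q_ts_t$ by \eqref{rule}. Either way,
\begin{equation}\label{second}
G_t\le2Ms_t.
\end{equation}
Therefore
\[
(T+1)\min_{0\le t\le T}G_t^2\ \le\ \sum_{t=0}^\infty G_t^2\ \le\ 2M\sum_{t=0}^\infty s_tG_t\ \le\ 4M\Delta_0,
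\]
and taking square roots gives \eqref{rate}. \qed

\section{Proofs of the further convergence results}
\begin{proof}[Proof of Corollary \ref{cor}]
(i) Put $m_T=\min_{1\le t\le T}G_t$. Then $Tm_T^2\le4M\Delta_0$, and $\frac T2m_T^2\le\sum_{t>T/2}G_t^2\to0$. If $\Delta_0>0$, the printed inequality follows for large $T$. If $\Delta_0=0$, all the gaps vanish.

(ii) The terms of a convergent series tend to zero. Moreover, $g$ is continuous, being the maximum of a jointly continuous function over a compact set.

(iii) Start the algorithm at the minimizer. Then $\Delta_0=0$, so $G_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Put $C=L/n$. In \eqref{gap}, take $\Y$ to be a minimizer of $F_\alpha$. The convexity of $J_\alpha$ then gives $\Delta_t\le G_t$. By \eqref{rule}, $(1-s_0)G_0=2(1-s_0)s_0Q_0$, so \eqref{descent} yields
\[
\Delta_1\le(1-s_0)G_0+s_0^2Q_0=s_0(2-s_0)Q_0\le C.
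\]
The run started at $\X_1$ therefore has $M=C$. Applying \eqref{second} and \eqref{descent} to that run, we get
\[
\Delta_t\Delta_{t+1}\le G_t^2\le2Cs_tG_t\le4C(\Delta_t-\Delta_{t+1})\qquad(t\ge1).
\]
We may assume $\Delta_T>0$. Dividing by $\Delta_t\Delta_{t+1}$ gives $4C/\Delta_{t+1}\ge4C/\Delta_t+1$ for $1\le t<T$. Since $4C/\Delta_1\ge4$, we conclude that $4C/\Delta_T\ge T+3$.
\end{proof}

\section{Proofs for the examples}
The permutation matrices $\bm I,\bm{AB},\bm A,\bm B$ have disjoint supports that cover all sixteen positions. Hence
\[
\ip{[a,b,c,d]}{[a',b',c',d']}=\tfrac14(aa'+bb'+cc'+dd').
\]
The map $\X\mapsto\bm A\X\bm B$ swaps the positions in eight pairs, so it is symmetric with eigenvalues $1$ and $-1$. It sends $[a,b,c,d]$ to $[b,a,d,c]$. Formula \eqref{Jalpha} becomes
\[
J_\alpha(\X)=-\tfrac14\ip{\bm K^N}{\X}-\ip{\X}{\bm A\X\bm B}+(1-2\alpha)\Vert\X\Vert_{\mathrm F}^2.
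\]
Since $H$ is bounded on $\mathcal D_4$, the functions $F_\alpha$ and $g$ converge uniformly, as $\lambda\to0$, to their versions at $\lambda=0$.

\begin{proof}[Proof of Proposition \ref{index}]
Here $L=2$. First let $\lambda=0$. We have $\nabla J_\alpha(\X_0)=-[1,0.9,0.8,0.8]$, whose smallest entries are exactly the diagonal ones. So the unique direction is $\Y_0=[1,0,0,0]$, and
\[
4G_0=1-(0.18+0.32+0.32)=0.18,\qquad 4Q_0=-2(-0.2+0.16)=0.08.
\]
Since $G_0>2Q_0$, we get $s_0=1$ and $\X_1=[1,0,0,0]$. Then $\nabla J_\alpha(\X_1)=-[0.6,2.9,0,0]$, so $4G_1=2.9-0.6=2.3$.

Next we bound $\Delta_0$. For $\X\in\mathcal D_4$, the entries of $4\X$ lie in $[0,1]$ and sum to $4$. Split $-16J_\alpha(\X)$ over the eight swapped pairs $(x,y)$ of these entries. A pair with $x$ on the diagonal has $y$ in the support of $\bm{AB}$, and contributes
\[
0.6x+0.9y+2xy\le0.6x+0.9y+(1.15x+0.85y)=1.75(x+y).
\]
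Every other pair contributes $2xy\le x+y$. Hence $4J_\alpha\ge-1.75$ on $\mathcal D_4$. Since $4J_\alpha(\X_0)=-0.18-0.32=-0.5$, we have $4\Delta_0\le1.25$. As $4L/n=2$, four times the right side of \eqref{rate} at $T=1$ is at most
\[
\sqrt2\,\max\{1.25,\sqrt{2\cdot1.25}\}=\sqrt5<2.3=4G_1.
\]

Now let $\lambda\to0$ through positive values. Every accumulation point of $\Y_0$ solves the subproblem for $\lambda=0$, so $\Y_0\to[1,0,0,0]$ by uniqueness. Thus $G_0$, $Q_0$, $s_0$, $\X_1$, $G_1$, and $\Delta_0$ all converge to their values at $\lambda=0$, and the strict inequality persists for small $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
By uniform convergence, it suffices to compute at $\lambda=0$. Here $L=4$ and $J_0(\X)=\frac12\Vert\X-\bm A\X\bm B\Vert_{\mathrm F}^2$, which vanishes at the constant matrix in $\mathcal D_4$. So $\Delta_0=J_0(\X_0)=\frac14$, and the right side of \eqref{rate} is $2\max\{\frac14,\frac12\}=1$. Finally, $\nabla J_0(\X_0)=[2,-2,0,0]$ gives $\Y_0=[0,1,0,0]$ and $G_0=\frac14(2+2)=1$.
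\end{proof}

\end{document}
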